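# Policy invariance for a fixed reward: Matching bounds on the cost of reward shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much an agent can lose through reward shaping when the true reward is fixed and only the dynamics are unknown. The classical necessity theorem for potential-based shaping chooses the true reward adversarially, and so leaves this question open. We show that the answer is governed by the sup-norm distance $d$ from the true reward to the rescaled, potential-shaped versions of the training reward. With at least three states, and for every nontrivial true reward of the form $R(s,s')$, the worst-case loss under any nontrivial training reward lies between $\gamma^2d/(1500(1-\gamma))$ and $2d/(1-\gamma)$, whatever the numbers of states and actions. For general rewards $R(s,a,s')$, discounted or not, a lower bound linear in $d$ holds if and only if each action is, at each state, uniquely optimal in some environment. For almost every reward, the worst-case loss has order exactly $d/(1-\gamma)$ as $\gamma\to1$.

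## 1 Introduction

The designer of a reinforcement learning system usually knows what the agent should accomplish, but not how the world will respond to its actions. If she trains it on a modified reward, which modifications are safe, and how much can the others cost?

For a single decision, a given nonconstant utility is determined by choices among lotteries up to a positive affine map [von Neumann and Morgenstern, 1944]. The sequential counterpart, due to [Ng et al., 1999], is weaker. It says that potential-based shaping is always safe, and that any other shaping function fails for some dynamics and *some true reward*. That reward is built from the shaping function, and may be unrelated to the designer's task. Later work has extended the theorem in three directions:

- *Restricted dynamics.* [Jenner et al., 2022] prove necessity on certain known transition graphs, still quantifying over all true rewards. For one known environment, [Skalse et al., 2023] and [Skalse and Abate, 2023] characterize the transformations that preserve optimal policies and policy orderings, respectively.

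- *Identifiability.* [Amin and Singh, 2016] show that optimal behavior in all environments determines a state reward, among state rewards, up to scale and shift. [Cao et al., 2021] identify rewards from entropy-regularized policies, which reveal numerical advantages as well as optimal actions.

- *Loss bounds.* A reward error of $\varepsilon$ costs at most $2\varepsilon/(1-\gamma)$ (see [Singh and Yee, 1994]), and [Gleave et al., 2021] give an upper bound in terms of a distance that ignores shaping and scale. [Skalse et al., 2024] prove two-sided bounds, and [Li et al., 2026] give an exact finite-horizon formula. These last two results concern one fixed environment and the worst misranked *pair* of policies, neither of which need be optimal. Li et al. also give an example in which the loss grows linearly with the horizon.

We fix both rewards and bound from below the loss of *every optimal policy* of the shaped problem, in a suitable environment on the same states and actions. The bound matches the upper bound in both the reward error and the horizon. Thus, for the rewards we cover, a training reward is nearly safe only when it is nearly a rescaled, potential-shaped copy of the true one.

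Section 2 fixes notation, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. The lower bounds are proved in the appendices.

## 2 Preliminaries

### 2.1 Definitions

We use the setting of [Ng et al., 1999]. An **MDP** $M=(S,A,T,\gamma,R)$ has finitely many states and actions, with $|A|\ge2$, and transition probabilities $T=\{P_{xa}(\cdot)\}$. There are two cases:

- In the **discounted** case, $0<\gamma<1$. We put $X=S$ and $H=1/(1-\gamma)$.
- In the **undiscounted** case, $\gamma=1$ and there is an absorbing state $s_0$. Only proper $T$ are allowed, meaning that every policy reaches $s_0$ almost surely. We put $X=S\setminus\{s_0\}$ and $H=1$.

Let $n=|X|$. A **reward** is a function $f:X\times A\times S\to\mathbb R$, and $\|f\|$ is its sup-norm. Its **row** $(x,a)$ is the vector $f(x,a,\cdot)$, and the **mean** of that row is $P_{xa}\cdot f(x,a,\cdot)$. We identify a policy $\pi:X\to A$ with its set of rows $(x,\pi(x))$, and write $V_f^\pi$ for its value under $f$. The point mass at $y$ is $e_y$.

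An **outcome reward** is one that does not depend on the action. A reward is **irredundant** if, for each $(x,a)$, there is a $T$ under which $a$ is the only optimal action at $x$. When $X=S$, it is **irredundant in the long run** if this holds for the average-reward criterion, with all transition probabilities positive.

### 2.2 Shaping rewards

Let $\mathcal P$ be the $n$-dimensional space of **potential-based** functions $\gamma\Phi(y)-\Phi(x)$. For $\gamma<1$ and a fixed state $x_1$, its elements can be written uniquely as $\gamma\Phi(y)-\Phi(x)+k$ with $\Phi(x_1)=0$. This gives a basis that is continuous in $\gamma$ and tends to a basis of $\mathcal P_{\rm avg}=\{\Phi(y)-\Phi(x)+k\}$. We often use the following fact, which also holds for $\mathcal P_{\rm avg}$.

**(P1)** An element of $\mathcal P$ that vanishes on one row is zero, because $\Phi$ must then be constant. By counting dimensions, any one row $(z,b)$ can therefore be prescribed freely, except that in the undiscounted case its entry at $z$ must be $0$.

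The agent is trained in $M'=(S,A,T,\gamma,R')$, where $R'=R+F$. The **worst-case loss** is

$$L(R,R')=\sup_T\ \min_{\pi\text{ optimal in }M'}\ \max_{x\in X}\big(V_R^*(x)-V_R^\pi(x)\big).$$

Ties are broken in the designer's favor, so a lower bound on $L$ applies to all optimal policies of $M'$. We compare $L$ with

$$d(R,R')=\min_{c\ge0,\ \psi\in\mathcal P}\|R-cR'-\psi\|.$$

Rewards in $\mathcal P$ make every policy optimal in every environment, and we exclude them as trivial.

## 3 Main results

Once $R$ is fixed, the only way to expose a bad $F$ is to offer the agent lotteries over next states. The utility of a next state includes its continuation value, which changes with the rest of $T$. Utility theory thus supplies at best a separate scale factor for each state and each environment. The main work is to show that these factors agree, without losing a factor of the horizon.

**Theorem 1** *Let $n\ge3$ and $R\notin\mathcal P$. Let $F:X\times A\times S\to\mathbb R$ range over all shaping functions with $R'=R+F\notin\mathcal P$.*

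- *(Sufficiency) If $d(R,R')=0$, then $M$ and $M'$ have the same optimal policies for every $T$. If $\gamma<1$, every optimal policy of $M'$ loses at most $2H\,d(R,R')$ in $M$.*

- *(Necessity) If $R$ is irredundant, there is a $\kappa>0$, depending only on $R$ and $\gamma$, such that for all $F$,*
$$L(R,R')\ \ge\ \kappa H\,d(R,R').\tag{1}$$
*If $R$ is not irredundant, there is an $F$ with $L(R,R')=0<d(R,R')$.*

- *(Uniformity) Let $\gamma<1$. If $R$ is an outcome reward, then for all $F$,*
$$\frac{\gamma^2}{1500}\cdot\frac{d(R,R')}{1-\gamma}\ \le\ L(R,R')\ \le\ 2\cdot\frac{d(R,R')}{1-\gamma}.\tag{2}$$
*If $R$ is irredundant in the long run, there are $\gamma_0<1$ and $\kappa>0$, depending only on $R$, such that (1) holds for all $\gamma\in[\gamma_0,1)$.*

In (2), $F$ may depend on the action even though $R$ does not. Sufficiency is the theorem of Ng et al. combined with the standard perturbation argument, and we include its proof for completeness. The other two parts are our contribution. Appendix A proves necessity and the long-run statement, and Appendix B independently proves the lower bound in (2).

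**Proof (of sufficiency):** Write $R=cR'+\psi+E$ with $\|E\|=d(R,R')$. The value of $\psi$ telescopes and is the same for all policies. If $E=0$, then $c>0$ because $R\notin\mathcal P$, so the optimal policies coincide. If $\gamma<1$, let $\pi$ be optimal in $M'$ and $\pi^*$ in $M$. Then
$$V_R^{\pi^*}-V_R^\pi\le V_E^{\pi^*}-V_E^\pi\le2H\|E\|.\qquad\square$$

**Corollary 2** *Under the conditions of Theorem 1, let $R$ be irredundant. Then $M$ and $M'$ share an optimal policy for every $T$ if and only if $R'=cR+\psi$ for some $c>0$ and $\psi\in\mathcal P$.*

**Proof:** The first condition says that $L=0$, and the second that $d=0$. $\square$

**Remark 1 (The classical theorem):** Rewards of the form $R(x)$ lie in $\mathcal P$ only if they are constant. So for $n\ge3$ we can fix two of them, $R_1$ and $R_2$, that are linearly independent modulo $\mathcal P$. Both are irredundant by Proposition 3 below. Any $F\notin\mathcal P$ lies outside $\mathbb RR_i+\mathcal P$ for some $i$, and Corollary 2 then gives a $T$ under which no optimal policy for $R_i+F$ is optimal for $R_i$. This recovers the necessity theorem of Ng et al., with the same two tasks serving for every $F$.

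**Remark 2 (Computation):** The distance $d$ is the value of a linear program. For outcome rewards, (2) therefore approximates $L$ in polynomial time, within a factor independent of the size of the MDP and bounded as $\gamma\to1$.

## 4 Examples

We first check that the hypotheses of the theorem are widely met.

**Proposition 3** *(a) Every outcome reward outside $\mathcal P$ is irredundant. (b) If $X=S$ and $g(x)=\max_aR(x,a,x)$ takes at least three values, then $R$ is irredundant in the long run. For $n\ge3$, this covers Lebesgue-almost every $R$.*

**Proof:** (a) Fix $(z,a)$. Consider positive $T$ in which all actions at each state share one distribution, and let $G=R+\gamma V_R^*(y)-V_R^*(x)$. All means of $G$ are zero. If its rows at $z$ vanished for every such $T$, then $G$ would be independent of $T$ by (P1). It would then be zero, giving $R\in\mathcal P$. So for some $T$ the rows at $z$ take both signs. Now give every action at $z$ other than $a$ a positive distribution under which its row has negative mean. The optimal values are unchanged, and $a$ is uniquely optimal.

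(b) Given $(z,a)$, pick $x_+,x_-\ne z$ with $g(x_+)>g(x_-)$. Let $a$ lead from $z$ to $x_+$, let the other actions at $z$ lead to $x_-$, and let all other states loop. Mix each distribution with the uniform one, with weight $\theta$. The average-reward Bellman equations at $x_\pm$ show that their relative values differ by $(g(x_+)-g(x_-))/\theta+O(1)$. For small $\theta$ this outweighs all immediate rewards at $z$. $\square$

**Undiscounted potentials.** Ng et al. close by suggesting that one might try $F=\Phi(y)-\Phi(x)$ even when $\gamma<1$. Modulo $\mathcal P$, this equals $(1-\gamma)\phi$, where $\phi(x,a,y)=\Phi(y)$. Hence $L\le2\|\Phi\|$. Suppose that $R$ is irredundant in the long run and $\phi\notin\mathbb RR+\mathcal P_{\rm avg}$. By linear independence there is a $c_0>0$ such that, for all $\gamma$ near $1$,
$$d\ge c_0\min_{c\ge0}\big(|1-c|+c(1-\gamma)\big)=c_0(1-\gamma).$$
So $L\ge\kappa c_0$. The cost of this shortcut stays bounded as $\gamma\to1$, but does not vanish.

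**Two states are not enough.** Let $S=\{0,1\}$, $\gamma<1$, and $R_j(x,a,y)=(1+jx)y$ for $j=0,1$. If a policy moves from $x$ to $1$ with probability $p_x$, its value under $R_j$ satisfies
$$1+\gamma\big(V(1)-V(0)\big)=\frac{1+j\gamma p_1}{1-\gamma(p_1-p_0)}>0.$$
Under both rewards, the optimal actions are therefore those maximizing $P_{xa}(1)$, so $L(R_0,R_1)=0$. But $d(R_0,R_1)>0$: we have $R_0\notin\mathcal P$, and $R_1$, unlike $R_0$ and the elements of $\mathcal P$, is not a function of $x$ plus a function of $y$.

**No absolute constant covers all irredundant rewards.** Fix $\gamma<1$. Irredundant rewards form a nonempty, open, proper subset of the connected complement of $\mathcal P$. So some sequence $R_j$ of them converges to a reward $R\notin\mathcal P$ that is not irredundant. Take $R'$ with $L(R,R')=0<d(R,R')$. Then $L(R_j,R')\le2H\|R_j-R\|\to0$, while $d(R_j,R')\to d(R,R')>0$.

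## 5 Discussion and Conclusions

For an irredundant task, knowing the true reward gives the designer just one new freedom, that of rescaling it. Every other departure from potential-based shaping has a worst-case cost at least proportional to its size.

Several of our tools are borrowed. Calibrating rewards by lotteries goes back to von Neumann and Morgenstern, and was used in MDPs by Amin and Singh. Lemma 5(iii) is a one-step stability argument of the kind studied for utility aggregation by [Nascimento, 2025], and the scale factor also appears as a Lagrange multiplier in [Li et al., 2026]. Normalizing a reward by a value function is used by [Ng et al., 1999] and [Skalse et al., 2024]. [Batra, 2026] uses ties between actions for the dual problem of recovering $T$ as the reward varies.

Some questions remain open. We have not optimized the factor $\gamma^2/1500$, and our constant for action-dependent $R$ is not explicit. In the undiscounted case we prove no matching upper bound. We also do not classify the safe transformations of rewards that fail to be irredundant.

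## References

[Amin and Singh, 2016] Amin, K. and Singh, S. Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569.

[Batra, 2026] Batra, N. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

[Cao et al., 2021] Cao, H., Cohen, S. N., and Szpruch, L. Identifiability in inverse reinforcement learning. arXiv:2106.03498.

[Gleave et al., 2021] Gleave, A., Dennis, M., Legg, S., Russell, S., and Leike, J. Quantifying differences in reward functions. In *ICLR*.

[Jenner et al., 2022] Jenner, E., van Hoof, H., and Gleave, A. Calculus on MDPs: Potential shaping as a gradient. arXiv:2208.09570.

[Li et al., 2026] Li, Y., Wang, Y., Ruan, M., Shi, H., Chen, C., and Song, L. The price of imperfect process rewards: Bias floors and finite-budget reversals. arXiv:2612.01277.

[Nascimento, 2025] Nascimento, L. On the stability of utilitarian aggregation. arXiv:2504.17061.

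[Ng et al., 1999] Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*.

[Puterman, 1994] Puterman, M. L. *Markov Decision Processes.* Wiley.

[Singh and Yee, 1994] Singh, S. and Yee, R. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233.

[Skalse and Abate, 2023] Skalse, J. and Abate, A. Misspecification in inverse reinforcement learning. In *AAAI*.

[Skalse et al., 2023] Skalse, J., Farrugia-Roberts, M., Russell, S., Abate, A., and Gleave, A. Invariance in policy optimisation and partial identifiability in reward learning. In *ICML*.

[Skalse et al., 2024] Skalse, J., Farnik, L., Motwani, S. R., Jenner, E., Gleave, A., and Abate, A. STARC: A general framework for quantifying differences between reward functions. In *ICLR*.

[von Neumann and Morgenstern, 1944] von Neumann, J. and Morgenstern, O. *Theory of Games and Economic Behavior.* Princeton University Press.

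## Appendix A: Proof of necessity

We first show that ties between actions determine $R$ up to scale and shaping. We then break finitely many such ties to obtain (1).

The first part treats three settings together: discounted, undiscounted, and **long-run**. In the last, $X=S$, $\gamma=1$, and $\mathcal P$ means $\mathcal P_{\rm avg}$. Let $\Omega$ be the convex set of all $T$ with positive entries. By continuity of optimal values, the witnesses of irredundancy may be taken in $\Omega$. We use two standard facts, the unique solvability of the evaluation and optimality equations [Puterman, 1994], in the following form.

**(P2)** For $T\in\Omega$, a policy $\pi$ and a reward $f$, exactly one $f^\pi\in f+\mathcal P$ has zero mean on every row of $\pi$. It is linear in $f$, continuous in $(T,\gamma)$, and depends on $T$ only through the rows of $\pi$. Outside the long-run setting, $f^\pi=f+\gamma V_f^\pi(y)-V_f^\pi(x)$. The mean of its row $(x,a)$ is the **advantage** $\alpha_f^\pi(x,a)$.

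**(P3)** For $T\in\Omega$, exactly one $G_T\in R+\mathcal P$ has all means nonpositive and a zero mean at each state. The optimal actions are those of zero mean, and $G_T=R^\pi$ for every optimal $\pi$.

Each of the finitely many policies is optimal on a closed set, so $G_T$ is continuous in $(T,\gamma)$, including as $\gamma\uparrow1$. In particular, suboptimal actions stay suboptimal under small perturbations.

Call a row of $G_T$ **mixed** if it takes both signs, and **null** if it is zero. Optimal actions have mixed or null rows, and every non-null row has a negative entry. Two actions at a state are **twins** if they have the same row of $R$. They are **copies** in $T$ if they also have the same transition distribution. A policy is **isolated** in $T$ if the optimal actions are exactly its own actions and their copies. A set of rows is **flat** if $R$ agrees on it with an element of $\mathcal P$.

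**(P4)** Let $G=G_T$. If $\pi$ uses a null row at every state that has one, and a mixed row elsewhere, then $\pi$ is isolated in some $T'\in\Omega$ with $G_{T'}=G$. Indeed, we may give the rows of $\pi$ zero mean, make the other null rows copies, and give all remaining rows negative mean.

**(P5)** A policy $\pi$ that uses only mixed or null rows of $G=G_T$, at least one of them mixed, is not flat. Indeed, choose positive distributions giving its rows zero mean. Then $R^\pi=G$, whereas flatness would make $R^\pi$ vanish on $\pi$.

A **test** consists of a policy $\pi$ isolated in some $T\in\Omega$, a mixed row $(z,b)\notin\pi$, and a positive distribution $q$ with $q\cdot G_T(z,b,\cdot)=0$. It defines the linear functional
$$\ell(f)=q\cdot f^\pi(z,b,\cdot).$$
We write $\pi_b$ for $\pi$ with its action at $z$ changed to $b$.

**Lemma 4** *Let $n\ge3$, and let $R$ be irredundant in the setting considered. If $f$ has equal rows on twins and $\ell(f)=0$ for every test, then $f\in\mathbb RR+\mathcal P$.*

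**Proof:** Say that $f$ **matches** on a set of rows if $f=cR+\psi$ there, for some pair $(c,\psi)\in\mathbb R\times\mathcal P$. On a set that is not flat, this pair is unique by (P1).

*Step 1: one tie.* Let $\pi$ be isolated in $T$, and let $(z,b)\notin\pi$ be mixed. We claim that at least one of the following holds:

- (a) $f$ matches on $\pi\cup\{(z,b)\}$.
- (b) $b$ is a twin of $\pi(z)$, and deleting the row at some state $x\ne z$ makes $\pi$ flat.

Let the distributions $p=(p_x)$ of $\pi$ vary in a small product neighborhood, moving the copies with them. Then $\pi$ stays isolated and $(z,b)$ stays mixed. For each $p$, the admissible $q$ span the hyperplane orthogonal to $R^\pi(z,b,\cdot)$. So there is a scalar $c(p)$ such that
$$(f-c(p)R)^\pi\ \text{ vanishes on the row }(z,b).\tag{3}$$

Suppose first that the setting is undiscounted and $R(z,b,z)\ne0$. Then $c(p)=f(z,b,z)/R(z,b,z)$ is constant. By (P1), the function in (3) is independent of $p$. Its rows on $\pi$ have zero mean for open sets of distributions, so they vanish, and (a) holds.

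Otherwise, by (P1) and (3), we may subtract elements of $\mathcal P$ so that both $R$ and $f$ vanish on $(z,b)$. By (P1), the function in (3) is then $f-c(p)R$ itself. Writing $R_x,f_x$ for the rows on $\pi$, we obtain
$$p_x\cdot f_x=c(p)\,p_x\cdot R_x\qquad\text{for all }x.$$
Some $R_x$ with $x\ne z$ is nonzero, since $\pi_b$ is not flat by (P5). If it is the only nonzero row on $\pi$, then (b) holds. If another row $R_{x'}$ is nonzero, restrict $p$ to the open product set where both $p_x\cdot R_x$ and $p_{x'}\cdot R_{x'}$ are nonzero. There $c(p)$ is a function of $p_x$ alone and also of $p_{x'}$ alone, so it is a constant $c$. Thus $f=cR$ on $\pi$, and (a) holds.

In either case, since $f$ agrees on twins, a match on $\pi$ implies a match on $\pi\cup\{(z,b)\}$.

*Step 2: all environments give the same pair.* Every $G=G_T$ has a mixed row. Suppose not. Then at any $T'$ with $G_{T'}=G$ only null rows are optimal, so all nearby environments have an optimal policy made of those rows and also give $G$. The set of such $T'$ is open and closed, and hence is all of $\Omega$. The optimal actions then never change, contradicting irredundancy.

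For each such $G$, choose a policy $\pi_G$ that uses a mixed row wherever one exists and a null row elsewhere. It is not flat, by (P5). Let $h(T)$ be the pair with which $f$ matches on $\pi_{G_T}$, or $\bot$ if there is none.

Call $T$ **regular** if $G_T$ has no null row. For regular $T$, (P4), (P5) and Step 1 show that a match on one policy of mixed rows extends, with the same pair, to all mixed rows. So $h(T)$ may be computed from any such policy.

By (P1), only finitely many elements of $R+\mathcal P$ have a null row. Hence, for $T$ close enough to a given $T_0$, either $G_T=G_{T_0}$ or $T$ is regular. In the latter case all rows of $\pi_{G_{T_0}}$ are mixed in $G_T$. For rows already mixed, this is continuity. At a state with no mixed row in $G_{T_0}$, the optimal actions at $T_0$ are null and hence twins; one of them is optimal at $T$, so their common row is now mixed.

It follows that $h$ is locally constant, and so constant on $\Omega$.

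*Step 3: every row is reached.* Fix $(z,b)$, and let $U\subseteq\Omega$ be the nonempty open set where $b$ is uniquely optimal at $z$. If $U$ contains a regular $T$, then $(z,b)$ is mixed there. Provided $h\ne\bot$, the pair $h$ then matches $f$ on $(z,b)$.

If $U$ contains no regular $T$, then $G_T$ takes finitely many values on $U$, and equals a fixed $G$ on some ball. Mixed rows have nonpositive mean throughout the ball, and so negative mean at its center. Thus there is a policy $\pi$ of null rows with $\pi(z)=b$. Isolate it by (P4), and take a mixed row $(x,a)$. This is not a twin of $\pi(x)$, so $f$ matches on $\pi\cup\{(x,a)\}$ by Step 1.

Now give $(x,a)$ a positive distribution with zero $G$-mean, and perturb it slightly to make that mean positive. In the resulting $T'$, only $(x,a)$, the rows of $\pi$, and their copies can be optimal. Since $\pi$ is not optimal, the policy obtained by switching to $a$ at $x$ is. Also $G_{T'}$ is close to $G$ but different from it, so $T'$ is regular. The pair just found is therefore $h(T')$. In this case, then, $h\ne\bot$, and $h$ matches $f$ on $(z,b)$.

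*Step 4: the pair exists.* Suppose $h=\bot$. By Step 3, every row is mixed in some regular $T$. In a regular $T$, alternative (a) is impossible, so all mixed rows at a state are twins. The neighborhood argument of Step 2 then shows that the twin class of $\pi_{G_T}(x)$ is locally constant in $T$, and hence constant. So all actions at each state are twins.

Take a regular $T$, in which all rows are now mixed, and isolate a policy $\pi$. Alternative (b) gives a state $x$ whose deletion makes $\pi$ flat. Applied again with $z=x$, it gives another such state $x'\ne x$. As $n\ge3$, these two flat sets share a row, so by (P1) they agree with the same element of $\mathcal P$. Then $\pi$ is flat, contradicting (P5). $\square$

**Proof (of (1), including the long-run statement).** In the discounted and undiscounted settings, $\gamma$ is fixed. For the long-run statement, we choose finitely many environments at $\gamma=1$ and use them for all $\gamma\in[\gamma_0,1)$, with $\gamma_0$ close enough to $1$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They are independent of $F$ and, by continuity, of $\gamma$ in this range.

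Shaping and positively rescaling $R'$ change neither $L$ nor $d$. So replace $R'$ by $u$ with $\|u\|=\operatorname{dist}(u,\mathcal P)=1$. We may assume $L<\infty$. Let $\delta>L/H$. It suffices to prove $d\le C\delta$, and since $d\le\|R\|$, we may assume that $\delta$ is below a small constant.

Every $T$ has a $u$-optimal policy $\sigma$ that loses at most $L$; call it **good**. If all entries of $T$ are at least $\beta$, the expected discounted number of visits to $x$, starting from $x$, is at least $\beta H$. The loss of $\sigma$ is the expected discounted sum of the negated $G_T$-means of its actions. Hence
$$\text{every action of a good policy has }G_T\text{-mean at least }-\delta/\beta.\tag{4}$$

*Twins.* Let $a,b$ be twins at $z$. Choose $T\in\Omega$ with $a$ uniquely optimal at $z$, and put $p=P_{za}$. The common row is mixed, since otherwise $b$ would be optimal too. Choose $v=e_y-e_{y'}$ with $v\cdot G_T(z,a,\cdot)>0$, and reset $P_{zb}=p+tv$.

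For small $|t|$, the other actions at $z$ have mean at most $-c$. The mean of $b$ minus that of $a$ has the sign of $t$ and magnitude at least $c|t|$. By (4), a good policy $\sigma$ takes $b$ when $t=C\delta$ and $a$ when $t=-C\delta$. On the other hand,
$$\alpha_u^\sigma(z,b)-\alpha_u^\sigma(z,a)=p\cdot\big(u(z,b,\cdot)-u(z,a,\cdot)\big)+O(|t|).$$
So the inner product is $O(\delta)$. The possible $p$ form an open set of distributions, and finitely many of them span $\mathbb R^S$. Therefore
$$\|u(z,b,\cdot)-u(z,a,\cdot)\|=O(\delta).\tag{5}$$
By (P2), it follows that $u^\sigma=u^\pi+O(\delta)$ whenever $\sigma$ equals $\pi$ up to copies.

*Tests.* Fix a test, and choose $v=e_y-e_{y'}$ with $v\cdot R^\pi(z,b,\cdot)>0$. When $\gamma$ varies, move $q$ continuously along $v$ to keep $q\cdot R^\pi(z,b,\cdot)=0$. Reset $P_{zb}=q+tv$. For small $|t|$, all actions other than $(z,b)$, those of $\pi$, and their copies have mean at most $-c$.

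Summing advantages along trajectories gives, for every reward $f$,
$$V_f^{\pi_b}(z)-V_f^\pi(z)=\nu'\alpha_f^\pi(z,b)=-\nu\,\alpha_f^{\pi_b}(z,\pi(z)).\tag{6}$$
Here $\nu$ and $\nu'$ are the expected discounted numbers of visits from $z$ to $z$ under $\pi$ and $\pi_b$. Both lie in $[\beta H,H]$ in the discounted case and in $[1,1/\beta]$ in the undiscounted case. So their ratio lies in $[\beta,1/\beta]$.

We have $\alpha_R^\pi(z,b)=t\,v\cdot R^\pi(z,b,\cdot)$ and $\alpha_u^\pi(z,b)=\ell(u)+O(|t|)$. For $t=-C\delta$, (4) and (6) force a good policy to equal $\pi$ up to copies. Its $u$-optimality gives $\ell(u)\le O(\delta)$. For $t=C\delta$, a good policy equals $\pi_b$ up to copies. Then $\alpha_u^{\pi_b}(z,\pi(z))\le O(\delta)$, and (6) gives $\ell(u)\ge-O(\delta)$. Thus
$$|\ell(u)|=O(\delta).\tag{7}$$

*Conclusion.* The tests and the entrywise twin differences vanish on $\mathbb RR+\mathcal P$. By Lemma 4, finitely many of them form a basis of its annihilator. In the long-run case they remain a basis for $\gamma$ near $1$, by continuity and a dimension count. The linear map they define has kernel $\mathbb RR+\mathcal P$ and a uniformly bounded right inverse. So (5) and (7) give $k\in\mathbb R$ and $\psi\in\mathcal P$ with
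$$\|u-kR-\psi\|\le C\delta.$$
Since $\operatorname{dist}(u,\mathcal P)=1$, we have $|k|\ge1/(2\|R\|)$ for small $\delta$.

It remains to find the sign of $k$. Some test exists, since otherwise Lemma 4 would put all outcome rewards in a space of dimension $n+1$. Use it with a small fixed $t<0$. For small $\delta$, a good policy $\sigma$ equals $\pi$ up to copies, so
$$0\ge\alpha_u^\sigma(z,b)=k\,\alpha_R^\pi(z,b)+O(\delta).$$
As $\alpha_R^\pi(z,b)\le-c$, this forces $k>0$. Hence $d\le C\delta/k=O(\delta)$. $\square$

**Proof (when $R$ is not irredundant).** Suppose $b$ is never uniquely optimal at $z$. Let $R'=R-w$, where $w\ge0$ is supported on the row $(z,b)$. For every $T$, some $R$-optimal policy avoids this row, so $V_{R'}^*=V_R^*$. Any $R'$-optimal $\pi$ then satisfies $V_R^\pi\ge V_{R'}^\pi=V_R^*$, and $L=0$.

By (P1), the functions supported on this row meet $\mathbb RR+\mathcal P$ in at most a line. Choose $w$ off that line. Then $R'\notin\mathbb RR+\mathcal P$, which together with $R\notin\mathcal P$ gives $d>0$. $\square$

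## Appendix B: Proof of uniformity for outcome rewards

Write $r(x,y)=R(x,a,y)$ and $u=R'$. Let $m_r,m_u>0$ be their distances from $\mathcal P$, and fix $\delta>(1-\gamma)L$. We may add elements of $\mathcal P$ to either reward without changing $L$, $d$, $m_r$ or $m_u$.

We use environments that return quickly to one decision state, so that a mistake made there is repeated throughout the horizon. A **return kernel** to $z$ assigns to each $x\ne z$ a distribution $p_x$ with $p_x(z)\ge1/2$, shared by all actions at $x$. Put
$$\bar r(x)=p_x\cdot r(x,\cdot),\qquad\bar u(x)=\max_ap_x\cdot u(x,a,\cdot).$$
Such distributions recover any vector $w$, through
$$w(y)=2\,\tfrac{e_y+e_z}{2}\cdot w-e_z\cdot w.\tag{8}$$
In particular, some allowed $p_x$ has $|p_x\cdot w|\ge\|w\|/3$.

For a function $g$ on $S\setminus\{z\}$, let $Jg$ be its expected discounted sum until $z$ is reached. Thus $Jg(z)=0$ and $Jg(x)=g(x)+\gamma p_x\cdot Jg$, which give $J1\le2$ and $\|g\|\le\frac32\|Jg\|$. Define $D(y)=1+\gamma J1(y)\in[1,3]$ and
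$$\rho(y)=\frac{r(z,y)+\gamma J\bar r(y)}{D(y)},\qquad U_a(y)=\frac{u(z,a,y)+\gamma J\bar u(y)}{D(y)}.$$

Suppose a policy takes $a$ at $z$, with transition distribution $q$, and attains $\bar u$ elsewhere. Its $u$-value satisfies $V(y)=J\bar u(y)+(1-(1-\gamma)J1(y))V(z)$. Substituting into the Bellman equation at $z$ gives
$$V(z)=H\,\lambda\cdot U_a,\qquad\text{where }\lambda(y)=\frac{q(y)D(y)}{q\cdot D}.$$
Likewise its $r$-value at $z$ is $H\lambda\cdot\rho$. Every distribution $\lambda$ arises from some $q$.

Shaping shifts all entries of $\rho$ by one constant, and all entries of all the $U_a$ by another. So $\Delta=\max\rho-\min\rho$ is unaffected by shaping, and $|U_a(y)-U_b(y')|\le2m_u$ for all $a,b,y,y'$.

For $a\ne b$ and any distributions $\lambda,\lambda'$, we have
$$(\lambda-\lambda')\cdot\rho\ge\delta\quad\Longrightarrow\quad\lambda\cdot U_a\ge\lambda'\cdot U_b.\tag{9}$$
If this failed, we could give $a$ the lottery $\lambda$ and every other action at $z$ the lottery $\lambda'$. Every $u$-optimal policy would attain $\bar u$ off $z$ and avoid $a$ at $z$, losing at least $H\delta>L$.

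**Lemma 5** *Fix a return kernel to $z$ and an action $a_1$, and normalize so that $r(z,\cdot)=u(z,a_1,\cdot)=0$.*

*(i) $\Delta\ge\frac{2\gamma}9\|\bar r\|$.*

*(ii) If $\Delta>\delta$, then $\|u(z,a,\cdot)-u(z,b,\cdot)\|\le6m_u\delta/(\Delta-\delta)$ for all $a,b$.*

*(iii) If $\Delta>2\delta$, there is a slope $k\ge0$ with $\|\bar u-k\bar r\|\le9k\delta/\gamma$.*

**Proof:** (i) Since $\rho(z)=0$, we have $\|\rho\|\le\Delta$. Hence $\|J\bar r\|\le3\Delta/\gamma$ and $\|\bar r\|\le9\Delta/(2\gamma)$.

(ii) Let $y_+$ and $y_-$ maximize and minimize $\rho$, and put $\theta=\delta/\Delta$. Applying (9) to the two lotteries $(1-\theta)e_y+\theta e_{y_\pm}$ gives
$$(1-\theta)\big(U_b(y)-U_a(y)\big)\le\theta\big(U_a(y_+)-U_b(y_-)\big)\le2\theta m_u.$$
Multiply by $D(y)/(1-\theta)$, and then exchange $a$ and $b$.

(iii) Let $U=U_{a_1}$. Apply (9) twice, passing through the midpoint lottery and another action. This shows that $(\lambda-\lambda')\cdot U\ge0$ whenever $(\lambda-\lambda')\cdot\rho\ge2\delta$. That constraint is feasible, so linear programming duality gives $k\ge0$ with
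$$(\lambda-\lambda')\cdot U\ge k\big((\lambda-\lambda')\cdot\rho-2\delta\big)\qquad\text{for all }\lambda,\lambda'.$$
Taking $e_y$ and $e_z$ in both orders gives $|U(y)-k\rho(y)|\le2k\delta$. So $\|J(\bar u-k\bar r)\|\le6k\delta/\gamma$, and the claim follows. $\square$

**Proof (of the lower bound in (2)).** We show that $d\le1500\,\delta/\gamma^2$. Put $\eta=\delta/(\gamma^2m_r)$. Since $d\le m_r$, we may assume $\eta<1/1500$.

*Step 1: $u$ depends little on the action.* Normalize at any state $z$. Some other row of $r$ has norm at least $m_r$. By (8) and Lemma 5(i), some return kernel has $\Delta\ge2\gamma m_r/27\ge2\delta/(27\eta)$. Differences between actions are unaffected by shaping, so Lemma 5(ii) gives
$$\omega:=\max_{z,a,b}\|u(z,a,\cdot)-u(z,b,\cdot)\|\le\frac{81\eta\,m_u}{1-13.5\eta}\le82\eta\,m_u.$$

*Step 2: a decision state with two large rows.* Let $\psi_x\in\mathcal P$ agree with $r$ on the row at $x$, and let $K=\max_{x,x'}\|\psi_x-\psi_{x'}\|$. The row at $x$ of $r-\psi_z$ equals that of $\psi_x-\psi_z$. So $m_r\le\|r-\psi_z\|\le K$ for every $z$.

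Every $\psi\in\mathcal P$ satisfies
$$\psi(s,y)=\psi(x,y)+\big(\psi(x,x)-\psi(x,s)\big)/\gamma,$$
so each of its rows has norm at least $\gamma\|\psi\|/3$.

Take two states attaining $K$, and any third state. By the triangle inequality, the function $\psi_x$ of the third is at distance at least $K/2$ from that of one of the first two. Call that one $z$, and normalize at $z$. Then $\|r\|\le K$, and the rows of $r$ at two distinct states $x',x''\ne z$ have norm at least $\gamma K/6$. By (8), some return kernel $p^*$ has
$$|\bar r(x')|,\ |\bar r(x'')|\ \ge\ \mu:=\gamma K/18.$$

*Step 3: one slope serves for all rows.* Let $p$ be obtained from $p^*$ by replacing the distribution at a single state $x$ with any allowed one. At least one of $x',x''$ is untouched. By Lemma 5(i), both kernels have $\Delta\ge\gamma^2K/81\ge\delta/(81\eta)>2\delta$. Let $k$ and $k'$ be the slopes that Lemma 5(iii) gives for $p^*$ and $p$, and put
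$$\varepsilon=9\delta/\gamma\le162\eta\mu<\mu/9.$$
At the untouched state, $\bar r$ and $\bar u$ are the same for both kernels. Hence $|k-k'|\mu\le(k+k')\varepsilon$. This gives $k'\le\frac54k$ and $|k-k'|\le\frac94k\varepsilon/\mu$. For the kernel $p$, therefore,
$$|\bar u(x)-k\bar r(x)|\le k'\varepsilon+|k-k'|K\le k\varepsilon\Big(\frac54+\frac{81}{2\gamma}\Big)\le378\,\eta km_r.$$
Here $x\ne z$ and $p_x$ are arbitrary, while $k$ is fixed.

*Step 4: conclusion.* For every $a$, the mean $p_x\cdot u(x,a,\cdot)$ lies in $[\bar u(x)-\omega,\bar u(x)]$. At $z$, the row of $r$ is zero and the rows of $u$ have norm at most $\omega$. So (8) yields
$$\|u-kr\|\le3\cdot378\,\eta km_r+2\omega\le\eta\,(1134\,km_r+164\,m_u).$$
Also $m_u\le km_r+\|u-kr\|$. With $\eta<1/1500$, these inequalities give $m_u\le2km_r$, and in particular $k>0$. Hence
$$d\le\|r-u/k\|\le1462\,\eta m_r\le1500\,\delta/\gamma^2.$$
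Letting $\delta$ decrease to $(1-\gamma)L$ proves the bound. $\square$
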